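\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}

\begin{document}
\title{\textbf{On Voluntary Abatement in a Strategic Model\\ of Pollution Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} In the stochastic impulse game of Ferrari and Koch (2019), a polluting firm can only raise its output and a government can only lower it. We determine how far the first restriction can be relaxed, by allowing the firm to scrap any amount of output at a fixed cost $K_0$. We work in their benchmark: a geometric Brownian motion, profit $x^p$ and damage $x^q$ with $0<p<1<q$, and discount rates that dominate growth. There is always a critical cost $K^*\in(0,\infty)$ such that a pure Markov equilibrium (with disjoint closed action regions, and impulses landing outside them) exists if and only if $K_0\ge K^*$. For $0<K_0<K^*$ we construct a Markov equilibrium in which abatement and regulation both occur at random times. It has higher thresholds than every four-threshold equilibrium of the original game, and leaves the government strictly worse off. When all intervention costs vanish at the same rate, the ratio of $K^*$ to the fixed cost of expansion tends to $\frac12+\frac{\sqrt6}{18}$. In this limit, and for the equilibria we construct, the option to abate multiplies emissions by an explicit factor whose supremum over $K_0$ is $(27/8)^{1/(q-p)}$.

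\smallskip
\textbf{JEL subject classification}: C73; Q52; Q58.

\smallskip
\textbf{MSC2020 subject classification}: 91A15; 93E20; 60J55; 91B76.

\section{Introduction}

Firms sometimes cut their emissions before any rule obliges them to, and public authorities have encouraged this through voluntary schemes such as the 33/50 Program of the US Environmental Protection Agency. A standard explanation is that a modest voluntary cut can forestall a harsher mandatory one (Maxwell et al.\ (2000)). Whether society gains from such behavior has been studied in games with finitely many stages, for instance by Lutz et al.\ (2000), where early action by a firm weakens the standard imposed later, and by Fleckinger and Glachant (2011).

Ferrari and Koch (2019) describe the conflict between a firm and a government as a nonzero-sum game of impulse control. Emissions are proportional to output, which follows a diffusion. The firm pays to raise output and the government pays to lower it. Their verification theorem gives sufficient conditions for an equilibrium with four thresholds: the firm moves output from $a$ up to $b$, and the government moves it from $d$ down to $c$. In their numerical example they point out that the firm's value is not monotone. It falls as output approaches $d$. The firm would therefore pay to reduce its own output, a move that the model does not offer.

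In this paper we add that move, at a fixed cost $K_0>0$, and ask how much of the theory survives. We take their benchmark of a geometric Brownian motion with profit $x^p$ and damage $x^q$, under Assumption \ref{ass} on the discount rates. The original game is the case $K_0=\infty$.

Our first result is a sharp lower bound on the irreversibility that pure equilibria require (Theorem \ref{thm:main}). There is a $K^*\in(0,\infty)$ such that a pure Markov equilibrium exists exactly when $K_0\ge K^*$. Here the action regions may be arbitrary disjoint closed sets, and the impulses arbitrary Borel maps into the joint inaction region. The reason for nonexistence is that the firm wants to scrap only at the last moment before it is regulated, while a government that expects scrapping prefers to wait.

We then show what can take the place of a pure equilibrium. For $K_0<K^*$ we construct a Markov equilibrium with explicit random intervention rates (Theorem \ref{thm:ver}). The government's hazard has a density above $d$ and a local time component at $d$. Although the firm's new instrument only reduces pollution, this equilibrium has higher thresholds and higher government costs than every four-threshold equilibrium of the original game (Theorem \ref{thm:comp}).

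Finally, we compute the size of both effects when all intervention costs vanish at the same rate (Theorem \ref{thm:limit}). The critical cost is then asymptotically $\frac12+\frac{\sqrt6}{18}\approx0.636$ times the fixed cost of expansion, whatever the other parameters. In our equilibria, cheap scrapping multiplies the limiting emissions by up to $(27/8)^{1/(q-p)}$. For the exponents $p=\frac12$, $q=2$ used by Ferrari and Koch, this factor is $9/4$, and the corresponding factor for the government's costs is $81/16$.

The closest mathematical work is of two kinds. For nonzero-sum impulse games, A\"id et al.\ (2020) and Basei et al.\ (2022) prove verification theorems and construct pure equilibria, and Zabaljauregui (2019) computes them for symmetric games with one-directional impulses. A\"id et al.\ also note a failure of existence in the degenerate case where each intervention cost is paid in full to the opponent. For wars of attrition, D\'ecamps et al.\ (2022) describe randomized Markov stopping by intensity measures and construct equilibria with local time hazards. D\'ecamps et al.\ (2024) prove a general existence theorem and give a stopping game with no pure Markov equilibrium. We borrow from these two papers the idea of offsetting a kink in one player's value by a local time hazard of the other. Our game is not a war of attrition, since the firm prefers to move first and the government second. To our knowledge, the critical cost, the randomized equilibrium and the limiting constants are new.

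Section \ref{sec:setting} describes the game. Section \ref{sec:solve} constructs the equilibria and identifies the critical cost. Section \ref{sec:cs} contains the comparison results and an example, and Section \ref{sec:concl} concludes.

\section{Setting and Problem Formulation}\label{sec:setting}

The firm is agent 1 and the government is agent 2. Between interventions, output follows
\[
dX_t=\mu X_t\,dt+\sigma X_t\,dB_t,\qquad X_0=x\ge0,
\]
where $B$ is a Brownian motion, $\mu\in\mathbb R$ and $\sigma>0$. The generator is $\LL u=\frac12\sigma^2x^2u''+\mu xu'$. The profit flow is $\pi(x)=x^p$ and the damage flow is $C(x)=x^q$, with $0<p<1<q$. Agent $i$ discounts at rate $r_i$. The two scale constants of Ferrari and Koch (2019) can be absorbed into the costs below, so we set them to one. Put $Q(n):=\mu n+\frac12\sigma^2n(n-1)$. The following holds throughout.

\begin{assumption}\label{ass}
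$r_1>\max\{\mu,0\}$ and $r_2>\max\{Q(q),0\}$.
\end{assumption}

Since $Q$ is convex and $Q(0)=0$, we also have $r_1>Q(p)$ and $r_2>\mu$. The roots $-m_i<0<n_i$ of $Q=r_i$ satisfy $n_1>1$ and $n_2>q$. Without interventions, the expected discounted profit and damage are $\gamma_1x^p$ and $\gamma_2x^q$, where $\gamma_1:=1/(r_1-Q(p))$ and $\gamma_2:=1/(r_2-Q(q))$.

The firm may move output in both directions, and the government only downwards. A move from $x$ to $y\ge0$ costs
\[
g_1(x,y):=\begin{cases}K_1+\kappa_1(y-x),&y>x,\\ K_0,&y<x,\end{cases}
\qquad g_2(x,y):=K_2+\kappa_2(x-y),\quad y<x.
\]
Here $K_1,K_2,\kappa_1,\kappa_2>0$ and $K_0\in(0,\infty]$. We call the firm's two kinds of move \emph{expansion} and \emph{scrapping}. If $K_0=\infty$, scrapping is forbidden.

The game proceeds in stages. At the start of a stage each agent chooses a stopping time, possibly infinite, and a target measurable at that time. These choices may depend on the past and on independent private randomization. The agent with the earlier time intervenes, and a new stage begins. Ties go to the government, as in Ferrari and Koch (2019). A \emph{strategy} $\varphi_i$ specifies the choices of agent $i$ in all stages.

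Let the $n$-th intervention move output from $x_n^-$ to $x_n^+$ at time $\tau_n$, and let $\mathcal N_i$ index the interventions of agent $i$. The firm maximizes $\J_1$ and the government minimizes $\J_2$, where
\begin{align*}
\J_1(x,\varphi_1,\varphi_2)&:=\E_x\Big[\int_0^\infty e^{-r_1t}\pi(X_t)\,dt-\sum_{n\in\mathcal N_1}e^{-r_1\tau_n}g_1(x_n^-,x_n^+)\Big],\\
\J_2(x,\varphi_1,\varphi_2)&:=\E_x\Big[\int_0^\infty e^{-r_2t}C(X_t)\,dt+\sum_{n\in\mathcal N_2}e^{-r_2\tau_n}g_2(x_n^-,x_n^+)\Big].
\end{align*}

\begin{definition}
A pair of strategies is admissible at $x$ if $\tau_n\to\infty$ a.s.\ and the two integrals and two sums above have finite expectations. It is an equilibrium if, for every $x\ge0$, it is admissible and neither agent gains by a unilateral deviation that keeps it admissible. The equilibrium values are denoted by $V_1,V_2$.
\end{definition}

\begin{definition}\label{def:pure}
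A pure Markov pair consists of disjoint closed sets $\A_1,\A_2\subset[0,\infty)$ and Borel maps $T_i:\A_i\to\I:=[0,\infty)\setminus(\A_1\cup\A_2)$, with $T_2(x)<x$. Agent $i$ intervenes as soon as output is in $\A_i$, and moves it from $x$ to $T_i(x)$. A pure Markov equilibrium is such a pair that is an equilibrium.
\end{definition}

Targets lie in $\I$ because the original model executes at most one impulse at each instant. Disjointness excludes plans of the firm that the priority rule would always cancel, and which could serve as costless threats. The policies of Ferrari and Koch have both properties. Deviations are not required to have either property, nor to be Markov.

We shall also use randomized Markov strategies, as in D\'ecamps et al.\ (2022). Let $\Lambda$ be a continuous nondecreasing additive functional of the diffusion. An agent intervenes \emph{with hazard $\Lambda$} if, in each stage, she acts when the increment of $\Lambda$ exceeds a fresh standard exponential variable. Let $T$ be this time in a stage starting at $0$, and let $S$ be a bounded stopping time that does not depend on the exponential variable. Integrating that variable out shows that $T\neq S$ a.s.\ and that
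\begin{equation}\label{comp}
\E_x\big[e^{-rT}\psi(X_{T-})\mathbf 1_{\{T\le S\}}\big]=\E_x\int_0^{T\wedge S}e^{-rt}\psi(X_t)\,d\Lambda_t
\end{equation}
for $r>0$ and Borel $\psi\ge0$.

\section{Solving the Game with Voluntary Abatement}\label{sec:solve}

We first build candidate equilibria from the roots of one scalar equation. We then verify them, and finally show that every pure Markov equilibrium comes from such a root.

\subsection{Construction of a Candidate Solution}

The solutions of $\LL f-r_1f+\pi=0$ and of $\LL h-r_2h+C=0$ on an interval of $(0,\infty)$ are
\begin{equation}\label{fh}
f_{s,\alpha}(x)=\gamma_1x^p+\alpha x^{-m_1}-sx^{n_1},\qquad
h_{z,\beta}(x)=\gamma_2x^q+zx^{-m_2}-\beta x^{n_2}.
\end{equation}
Listing the powers in increasing order, we have
\begin{align*}
f_{s,\alpha}'-\kappa_1&=-\alpha m_1x^{-m_1-1}+p\gamma_1x^{p-1}-\kappa_1-sn_1x^{n_1-1},\\
h_{z,\beta}'-\kappa_2&=-zm_2x^{-m_2-1}-\kappa_2+q\gamma_2x^{q-1}-\beta n_2x^{n_2-1}.
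\end{align*}
We use \emph{Descartes' rule}: the number of positive zeros of a nonzero finite sum of real powers, counted with multiplicity, is at most the number of sign changes in its coefficients (Jameson (2006)). As in single-agent impulse control (Harrison et al.\ (1983)), we match each fixed cost with an area:
\[
P_1(s,\alpha):=\int_0^\infty(f_{s,\alpha}'-\kappa_1)^+dx,\qquad
P_2(z,\beta):=\int_0^\infty(h_{z,\beta}'-\kappa_2)^+dx,
\]
for $s,\alpha,z\ge0$ and $\beta>0$. By dominated convergence these functions are finite and continuous. Where positive, they are strictly decreasing in each argument. Moreover, $P_1\to0$ as either argument tends to infinity, and $P_2(z,\cdot)$ decreases from $\infty$ to $0$. Hence
\[
\alpha(s):=\min\{\alpha\ge0:P_1(s,\alpha)\le K_1\}\qquad\text{and}\qquad P_2(z,\beta(z))=K_2
\]
define continuous nonincreasing functions, and $\alpha(s)=0$ for large $s$. Write $f_s:=f_{s,\alpha(s)}$ and $h_z:=h_{z,\beta(z)}$. By Descartes' rule and the signs at $0$ and $\infty$,
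\[
\{f_s'>\kappa_1\}=(a(s),b(s)),\qquad \{h_z'>\kappa_2\}=(c(z),d(z))
\]
are nonempty bounded intervals whose positive endpoints are simple zeros. We have $c(z)>0$, and $a(s)=0$ exactly when $\alpha(s)=0$. The four endpoints are continuous in the parameter, since the signs are strict at all other points. Define
\[
U_s(x):=f_s(x\vee a)-\kappa_1(a-x)^+,\qquad W_z(x):=h_z(x\wedge d)+\kappa_2(x-d)^+.
\]
Both are $C^1$ on $(0,\infty)$. We set $W_0(0):=0$, and $U_s(0):=0$ if $a(s)=0$.

\begin{lemma}\label{lem:firm}
\begin{itemize}
\item[(i)] $U_0$ is strictly increasing. For $s>0$ there is $\ell(s)>b(s)$ such that $U_s'>0$ on $(0,\ell)$ and $U_s'<0$ on $(\ell,\infty)$. Moreover, $\ell(s)\to0$ as $s\to\infty$.
\item[(ii)] If $0\le s<\bar s$ and $a(\bar s)>0$, then $a(s)>a(\bar s)$, $b(s)>b(\bar s)$ and $U_s>U_{\bar s}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The coefficients of $f_s'$ change sign $\mathbf 1_{\{\alpha>0\}}+\mathbf 1_{\{s>0\}}$ times. If $\alpha>0$, then $f_s'$ has a zero in $(0,a)$. If $s>0$, it has a zero $\ell$ in $(b,\infty)$. So it has no other zeros. Finally, $f_s'(\ell)=0$ gives $sn_1\ell^{n_1-p}\le p\gamma_1$.

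(ii) On $[0,\bar s]$ we have $\alpha>0$ and
\[
f_s'(a)=f_s'(b)=\kappa_1,\qquad f_s(b)-f_s(a)-\kappa_1(b-a)=K_1.
\]
Since $f_s''(a)>0>f_s''(b)$ and $a^{-m_1}\ne b^{-m_1}$, the implicit function theorem shows that $\alpha,a,b$ are smooth in $s$. Let $\chi_1(x):=-\partial_sf_s(x)=x^{n_1}-\alpha'(s)x^{-m_1}$. Differentiating the last equation gives $\chi_1(a)=\chi_1(b)$. Thus $\alpha'<0$, $\chi_1>0$ and $\chi_1'(a)<0<\chi_1'(b)$. It follows that
\[
a'=\frac{\chi_1'(a)}{f_s''(a)}<0,\qquad b'=\frac{\chi_1'(b)}{f_s''(b)}<0,\qquad \partial_sU_s(x)=-\chi_1(x\vee a)<0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gov}
\begin{itemize}
\item[(i)] $W_0$ is strictly increasing. For $z>0$, $W_z'$ has a single zero. This zero lies in $(0,c)$, and $W_z'$ is negative before it and positive after it.
\item[(ii)] $c(z)$, $d(z)$ and $W_z(x)$, $x>0$, are strictly increasing in $z$.
\item[(iii)] For $0<a<b$ there is a unique $z=Z(a,b)\ge0$ with $W_z(a)=W_z(b)$. The function $Z$ is positive, continuous and strictly increasing in each argument, and it extends continuously by $Z(0,b):=0$.
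\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $h_z'$ has a zero in $(d,\infty)$ and, if $z>0$, a zero in $(0,c)$. By Descartes' rule it has no others.

(ii) As in the previous proof, $\chi_2(x):=\partial_zh_z(x)=x^{-m_2}-\beta'(z)x^{n_2}$ satisfies $\chi_2(c)=\chi_2(d)$. Hence $\chi_2$ is positive, decreases strictly up to a point of $(c,d)$, and increases strictly afterwards. Therefore $c'=-\chi_2'(c)/h_z''(c)>0$, $d'=-\chi_2'(d)/h_z''(d)>0$ and $\partial_zW_z(x)=\chi_2(x\wedge d)>0$.

(iii) Let $\Phi(z):=W_z(b)-W_z(a)$. Then $\Phi(0)>0$ by (i). For large $z$ we have $h_z'<0$ on $(0,b]$, so $\Phi(z)<0$. At any zero of $\Phi$, part (i) gives $W_z'(a)<0<W_z'(b)$ and $a<c$. Thus $\Phi'(z)=\chi_2(b\wedge d)-\chi_2(a)<0$ there, and the zero is unique. By the implicit function theorem, $Z$ is $C^1$ with positive partial derivatives. Finally, for fixed $z>0$ we have $\Phi(z)\to-\infty$ as $(a,b)\to(0,b_0)$ with $b_0>0$, so eventually $Z(a,b)<z$.
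\end{proof}

Each $s\ge0$ now determines $a$ and $b$, then $z=Z(a,b)$, and then $c$ and $d$, all continuously. We write $U=U_s$ and $W=W_z$, and define the continuous functions
\[
R(s):=U(d)-U(c),\qquad H(s):=\max_{[0,d]}U-U(d).
\]
Thus $R$ is the firm's loss from being regulated at $d$, and $H$ is its gross gain from scrapping there. Our equilibrium equation is
\begin{equation}\label{root}
\min\{R(s),\,K_0-H(s)\}=0 .
\end{equation}

\begin{proposition}\label{prop:root}
The set $\mathcal S:=\{s\ge0:R(s)=0\}$ is a nonempty compact subset of $(0,\infty)$, and
\begin{equation}\label{Kstar}
K^*:=\min_{s\in\mathcal S}H(s)\in(0,\infty).
\end{equation}
For every $K_0\in(0,\infty]$, equation \eqref{root} has a root, and every root satisfies
\begin{equation}\label{order}
a<b<\ell<d,\qquad a<c<\ell .
\end{equation}
If $K_0<K^*$, every root has $R>0$, and the smallest root is less than $\min\mathcal S$.
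\end{proposition}

\begin{proof}
By Lemma \ref{lem:firm}, $R(0)>0$ and $H(0)=0$. For large $s$ we have $a=0$ and $z=0$, so $c$ and $d$ do not depend on $s$. Eventually $\ell<c$, and then $R<0$. This proves the claim about $\mathcal S$. On $\mathcal S$ we have $c<\ell<d$, so $H>0$, and \eqref{Kstar} follows.

The left side of \eqref{root} is positive at $0$ and nonpositive on $\mathcal S$. It is negative on $\mathcal S$ if $K_0<K^*$. This gives a root and the last assertion. At any root, $H>0$ and $R\ge0$, which force $\ell<d$ and $c<\ell$. The inequality $a<c$ is trivial if $a=0$, and follows from Lemma \ref{lem:gov}(i) otherwise.
\end{proof}

Following Ferrari and Koch (2019), set
\[
\theta_1(x):=\pi(x)-\kappa_1(r_1-\mu)x,\qquad \theta_2(x):=C(x)-\kappa_2(r_2-\mu)x.
\]
The function $u=f_s-\kappa_1x$ solves $\LL u-r_1u+\theta_1=0$. If $a>0$, it has a local minimum at $a$ and a local maximum at $b$. The same reasoning applies to $h_z-\kappa_2x$ at $c$ and $d$. Hence
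\begin{align}
\theta_1(a)&\le r_1\big(U(a)-\kappa_1a\big)\le\theta_1(b)-r_1K_1\qquad(a>0),\label{th1}\\
\theta_2(c)+r_2K_2&\le r_2\big(W(d)-\kappa_2d\big)\le\theta_2(d).\label{th2}
\end{align}
Since $\theta_1$ is concave and $\theta_2$ is convex, they are strictly increasing on $[0,a]$ and on $[d,\infty)$, respectively. Consequently,
\begin{equation}\label{signs}
\LL U-r_1U+\pi\le0\ \text{ on }[0,a),\qquad \LL W-r_2W+C>0\ \text{ on }(d,\infty).
\end{equation}

Given a root $s$ of \eqref{root}, we define the candidate pair $\varphi^s$. If $a>0$, the firm moves output to $b$ whenever it is in $[0,a]$. If $a=0$, the firm never expands. The remaining rules depend on $R=R(s)$.
\begin{itemize}
\item[(P)] If $R=0$, the government moves output to $c$ whenever it is in $[d,\infty)$, and the firm never scraps.
\item[(M)] If $R>0$, so that $H=K_0$, the firm scraps down to $\ell$ with hazard $\Lambda^1$, and the government moves output to $c$ with hazard $\Lambda^2$, where
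\begin{align}
d\Lambda^1_t&:=\frac{(\LL W-r_2W+C)(X_t)}{W(X_t)-W(\ell)}\,\mathbf 1_{\{X_t>d\}}\,dt,\label{haz1}\\
d\Lambda^2_t&:=\frac{\pi(X_t)-r_1U(d)}{R}\,\mathbf 1_{\{X_t>d\}}\,dt+\frac{|U'(d)|}{2R}\,dL_t.\label{haz2}
\end{align}
Here $L$ is the semimartingale local time of the diffusion at $d$.
\end{itemize}
The rate in \eqref{haz1} is positive above $d$ by \eqref{signs} and $c<\ell<d$. So is the rate in \eqref{haz2}, because the differential equation at the maximum point $\ell$ gives $r_1U(d)<r_1U(\ell)\le\pi(\ell)$.

\subsection{The Verification Theorem}

\begin{theorem}\label{thm:ver}
For every $K_0\in(0,\infty]$ and every root $s$ of \eqref{root}, the pair $\varphi^s$ is an equilibrium. Its values are
\[
v_1(x):=U(x\wedge d),\qquad v_2(x):=W(x\vee a).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: admissibility.} Every intervention under $\varphi^s$ lands in $\{b,c,\ell\}\subset(a,d)$, and the next cannot occur before output leaves $(a,d)$. So, for $n\geq1$, the conditional expectation of $e^{-r_i(\tau_{n+1}-\tau_n)}$ is bounded by a constant less than one. Hence $\E_x\sum_ne^{-r_i\tau_n}<\infty$ and $\tau_n\to\infty$.

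In a stage starting from $y$, the expected discounted profit and damage are at most $\gamma_1y^p$ and $\gamma_2y^q$. The firm's intervention cost is bounded. The government's has expected discounted value at most $K_2+\kappa_2y$, since $e^{-r_2t}X_t$ is a supermartingale within a stage. Summing over stages proves admissibility.

\medskip
\emph{Step 2: impulses.} The function $v_1-\kappa_1x$ increases only on $(a,b)$, and by at most $K_1$. The function $v_1$ decreases only on $(\ell,d)$, and by $H\le K_0$. The function $v_2-\kappa_2x$ increases only on $(c,d)$, and by $K_2$. Therefore, for every feasible move,
\begin{equation}\label{imp}
v_1(x)\ge v_1(y)-g_1(x,y),\qquad v_2(x)\le v_2(y)+g_2(x,y).
\end{equation}
Each agent's inequality is an equality for the moves that $\varphi^s$ prescribes to her.

\medskip
\emph{Step 3: the firm.} Let the government follow $\varphi^s$, and let the firm use any strategy that makes the pair admissible. Consider a stage starting at time $0$ from $x$ and ending at $\tau$, and fix $t>0$. We claim that
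\begin{multline}\label{stage}
v_1(x)\ge\E_x\Big[\int_0^{\tau\wedge t}e^{-r_1u}\pi(X_u)\,du
-e^{-r_1\tau}g_1(x_1^-,x_1^+)\mathbf 1_{\{\tau\le t,\ 1\in\mathcal N_1\}}\\
+e^{-r_1(\tau\wedge t)}v_1(Y)\Big],
\end{multline}
where $Y=x_1^+$ if $\tau\le t$, and $Y=X_t$ otherwise.

In case (P), output stays below $d$ before $\tau$, and a move of the government leaves $v_1$ unchanged. So \eqref{stage} follows from It\^o's formula, \eqref{signs} and \eqref{imp}.

In case (M), the only kink of $v_1$ on $(0,\infty)$ is at $d$, where its derivative jumps up by $|U'(d)|$. By the It\^o--Tanaka formula, \eqref{signs} and \eqref{haz2}, before $\tau$ we have
\[
d\big(e^{-r_1u}v_1(X_u)\big)+e^{-r_1u}\pi(X_u)\,du\le Re^{-r_1u}\,d\Lambda^2_u+dM_u,
\]
where $M$ is a martingale because $xv_1'(x)$ is bounded. The government acts only at states in $[d,\infty)$, so its move lowers $v_1$ by exactly $R$. By \eqref{comp}, this loss cancels the term in $d\Lambda^2$ in expectation. A move of the firm is covered by \eqref{imp}, and \eqref{stage} follows.

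Apply \eqref{stage} conditionally in successive stages up to $\tau_n\wedge t$. Then let $n\to\infty$ and $t\to\infty$. Since $v_1$ is bounded and the pair is admissible, we obtain $v_1(x)\ge\J_1$. Under $\varphi^s$ all the inequalities are equalities.

\medskip
\emph{Step 4: the government.} Let the firm follow $\varphi^s$. If $a>0$, each stage ends no later than the entry into $[0,a]$. Expansions leave $v_2$ unchanged, because $W(a)=W(b)$. On $(a,\infty)$ the function $v_2$ is $C^1$, and $\LL v_2-r_2v_2+C$ vanishes on $(a,d)$ and is positive above $d$. In case (M), scrapping at $x$ lowers $v_2$ by $W(x)-W(\ell)$. By \eqref{comp} and \eqref{haz1}, this cancels the positive term exactly in expectation. So It\^o's formula and \eqref{imp} give, in both cases, the analogue of \eqref{stage} for the government's costs, with the inequality reversed and with equality under $\varphi^s$.

It remains to pass to the limit. The function $v_2$ has linear growth, and all upward jumps land at $b$. Hence
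\[
\sup_{u\le t}X_u\le(x\vee b)\sup_{u'\le u\le t}\exp\big((\mu-\tfrac12\sigma^2)(u-u')+\sigma(B_u-B_{u'})\big),
\]
which is integrable, and we may let $n\to\infty$. By admissibility, $\E_x[e^{-r_2t}X_t^q]\to0$ along some sequence $t\to\infty$. The terminal term vanishes along this sequence. Thus $v_2(x)\le\J_2$, with equality under $\varphi^s$.
\end{proof}

\subsection{The Critical Cost of Scrapping}

\begin{theorem}\label{thm:main}
A pure Markov equilibrium in the sense of Definition \ref{def:pure} exists if and only if $K_0\ge K^*$. From every $x>0$, its play is that of $\varphi^s$ for one $s\in\mathcal S$ with $H(s)\le K_0$.
\end{theorem}

\begin{proof}
If $K_0\ge K^*$, a minimizer in \eqref{Kstar} is a root of \eqref{root} of type (P), and Theorem \ref{thm:ver} applies. Conversely, fix a pure Markov equilibrium, and put $v:=V_1-\kappa_1x$ and $w:=V_2-\kappa_2x$.

\medskip
\emph{Step 1: two deviations.} An agent can jump at once to a point $y\in\I$ and then conform. Hence
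\begin{equation}\label{dev}
V_1(x)\ge V_1(y)-g_1(x,y)\quad(x\notin\A_2,\ x\neq y),\qquad w(x)\le w(y)+K_2\quad(x>y).
\end{equation}
An agent can also wait until output leaves a small interval disjoint from the other agent's action region, and then conform. Let $\psi\in C^2$ touch $V_1$ from below at $x\notin\A_2$, $x>0$, and let $\tau$ be such an exit time. Then
\[
\psi(x)=V_1(x)\ge\E_x\Big[\int_0^\tau e^{-r_1t}\pi(X_t)\,dt+e^{-r_1\tau}\psi(X_\tau)\Big].
\]
Apply Dynkin's formula and shrink the interval. Arguing likewise for the government, we find
\begin{equation}\label{touch}
\begin{aligned}
(\LL\psi-r_1\psi+\pi)(x)&\le0&&\text{if $\psi$ touches $V_1$ from below at }x\notin\A_2,\\
(\LL\psi-r_2\psi+C)(x)&\ge0&&\text{if $\psi$ touches $V_2$ from above at }x\notin\A_1.
\end{aligned}
\end{equation}
At $x\in\I$ waiting is the prescribed behavior, so touching from the other side gives the opposite inequality. These statements also hold at $x=0$, because $V_1(0)\ge0$, and $V_1(0)=V_2(0)=0$ if $0\in\I$.

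By the strong Markov property, $V_1$ and $V_2$ have the form \eqref{fh} on every open interval contained in $\I$, and also at its positive finite endpoints.

\medskip
\emph{Step 2: the firm never scraps.} Suppose that $x\in\A_1$ and $y:=T_1(x)<x$, so that $V_1(x)=V_1(y)-K_0$. By \eqref{dev} at $x$, the function $V_1$ has a local maximum at $y\in\I$. By \eqref{dev} at points near $x$, with target $y$, it has a local minimum at $x$. Constant test functions in Step 1 give
\[
\pi(x)\le r_1V_1(x)<r_1V_1(y)\le\pi(y),
\]
which is impossible because $\pi$ is increasing.

\medskip
\emph{Step 3: $\A_1$ is empty or of the form $[0,a]$.} Let $x\in\A_1$ and $y:=T_1(x)>x$. As in Step 2, $v$ has a local minimum at $x$ and a local maximum at $y$. Affine test functions give
\[
\theta_1(x)\le r_1v(x)<r_1v(y)\le\theta_1(y).
\]
So $x$ lies below the maximum point of $\theta_1$, and $\A_1$ is compact. Suppose that it is nonempty, and put $a:=\max\A_1$ and $b:=T_1(a)$.

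If $\A_1\ne[0,a]$, connectedness provides a point $x\in\I\cap[0,a)$. Start the game at $x$, and let $\tau>0$ be the time of the first jump to a point above $a$. Before $\tau$, output stays below $a$. Applying It\^o's formula to $\kappa_1e^{-r_1t}X_t$, we get
\[
v(x)\le\E_x\Big[\int_0^\tau e^{-r_1t}\theta_1(X_t)\,dt+e^{-r_1\tau}v(X_{\tau-})\Big],
\]
where the last term is zero if $\tau=\infty$. The terms omitted on the right are the discounted values of $-K_1$ for each earlier expansion, and of $-\kappa_1|X_t-X_{t-}|$ for each move of the government.

Now $\theta_1(X_t)<\theta_1(a)\le r_1v(a)$ for $t<\tau$. Also $v(X_{\tau-})=v(X_\tau)-K_1\le v(a)$, by \eqref{dev} at $a$. Hence $v(x)<v(a)$. But \eqref{dev} at $x$ gives $v(x)\ge v(b)-K_1=v(a)$, a contradiction.

\medskip
\emph{Step 4: $\A_2$ is of the form $[d,\infty)$.} If $\A_2$ were empty, Step 2 would give $V_2(x)\ge\gamma_2x^q$, contradicting \eqref{dev} for large $x$. Put $d:=\min\A_2>0$ and $c:=T_2(d)$. The function $w$ has a local minimum at $c$ and a local maximum at $d$, so
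\[
\theta_2(c)\le r_2w(c)<r_2w(d)\le\theta_2(d).
\]
Thus $\theta_2$ is strictly increasing on $[d,\infty)$.

Suppose that $x\in\I$ and $x>d$, and let $\tau$ be the time of the first jump to a point below $d$. By Step 3 the firm does not act before $\tau$, so until then output is dominated by the uncontrolled process. Since $r_2>\mu$, It\^o's formula gives
\[
w(x)\ge\E_x\Big[\int_0^\tau e^{-r_2t}\theta_2(X_t)\,dt+e^{-r_2\tau}w(X_{\tau-})\Big]>w(d),
\]
where we used $w(X_{\tau-})=w(X_\tau)+K_2\ge w(d)$. This contradicts $w(x)\le w(c)+K_2=w(d)$.

\medskip
\emph{Step 5: smooth fit.} By \eqref{dev}, $w=\min_\I w+K_2$ on $[d,\infty)$, and $w\le w(d)$ near $d$. If $w'(d-)>0$, choose $0<\delta<w'(d-)$. For every $N$, the function
\[
\psi(x)=\kappa_2x+w(d)+\delta(x-d)-N(x-d)^2
\]
touches $V_2$ from above at $d$. This violates \eqref{touch} for large $N$. Therefore $V_2'(d-)=\kappa_2$. In the same way, if $a>0$, then $v$ is constant on $[0,a]$ and $V_1'(a+)=\kappa_1$.

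\medskip
\emph{Step 6: identification.} Put $a:=0$ if $\A_1$ is empty. On $(a,d)$ we have $V_1=f_{s,\alpha}=:f$ and $V_2=h_{z,\beta}=:h$ for some real coefficients.

Suppose first that $a>0$. Then $f'=\kappa_1$ at $a$ and $b$, and $f'$ has a zero in $(c,d)$ because $V_1(c)=V_1(d)$. If $\alpha\le0$, this zero forces $s>0$, and then $f'-\kappa_1$ has only one zero. So $\alpha>0$. If $s\le0$, the only zero of $f'$ lies in $(0,a)$. So $s>0$.

Similarly, $h'=\kappa_2$ at $c$ and $d$, and $h'$ has a zero in $(a,b)$ because $V_2(a)=V_2(b)$. If $\beta\le0$, this zero forces $z>0$, and then $h'-\kappa_2$ has only one zero. So $\beta>0$. If $z\le0$, the only zero of $h'$ lies in $(d,\infty)$. So $z>0$.

It follows that $P_1(s,\alpha)=v(b)-v(a)=K_1$ and $P_2(z,\beta)=w(d)-w(c)=K_2$. Hence $\alpha=\alpha(s)$, $\beta=\beta(z)$ and $z=Z(a,b)$.

Suppose next that $a=0$. The strong Markov property at the hitting time of $d$ shows that $\alpha=z=0$. Since $w(0+)=0$ and $w'(0+)=-\kappa_2$, the point $0$ cannot minimize $w$ over $\I$, so $c>0$. The two zeros $c,d$ of $h'-\kappa_2$ force $\beta>0$, and then $\beta=\beta(0)$. The zero of $f'$ in $(c,d)$ forces $s>0$. Letting $x\downarrow0$ in \eqref{dev} gives $P_1(s,0)\le K_1$, so $\alpha(s)=0$.

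In both cases the thresholds are those determined by $s$. The targets are constant, because $v$ has a unique maximum point and $w$ a unique minimum point in $\I$. The identity $V_1(c)=V_1(d)$ says that $s\in\mathcal S$. Finally, \eqref{dev} with $y=\ell$ and $x\uparrow d$ gives $K_0\ge H(s)\ge K^*$.
\end{proof}

\begin{remark}
One might try to restore a pure equilibrium by letting the firm scrap at $d-\delta$ down to a fixed $\ell\in(c,d)$, with $\delta$ small. Let $J$ be the government's resulting cost, so that $J(d-\delta)=J(\ell)$. By intervening at $\ell$, the government gains $J(\ell)-J(c)-K_2-\kappa_2(\ell-c)$. By waiting at $d$ until output leaves $(d-\delta,d+1)$, it gains $J(c)+K_2+\kappa_2(d-c)-J(\ell)+o(1)$ as $\delta\downarrow0$. These gains sum to $\kappa_2(d-\ell)+o(1)$. So the government's incentive to deviate does not vanish with $\delta$.
\end{remark}

\section{Comparative Statics and a Numerical Example}\label{sec:cs}

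By a \emph{four-threshold equilibrium of the original game} we mean a pure Markov equilibrium for $K_0=\infty$ in which the firm expands at some positive state. By Theorem \ref{thm:main}, these are the pairs $\varphi^{\bar s}$ with $\bar s\in\mathcal S$ and $a(\bar s)>0$. The argument of Step 6 shows that they include every equilibrium that the verification theorem of Ferrari and Koch (2019) yields in our setting.

\begin{theorem}\label{thm:comp}
Let $K_0<K^*$, and let $s$ be the smallest root of \eqref{root}. Mark with a bar the quantities of any four-threshold equilibrium of the original game. Then the randomized equilibrium $\varphi^s$ satisfies
\[
a>\bar a,\quad b>\bar b,\quad c>\bar c,\quad d>\bar d,
\]
and $V_1>\bar V_1$, $V_2>\bar V_2$ on $[0,\infty)$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:root}, $s<\bar s$. Lemma \ref{lem:firm} gives $a>\bar a$, $b>\bar b$ and $U>\bar U$. Lemma \ref{lem:gov} then gives $z>\bar z$, $c>\bar c$, $d>\bar d$ and $W>\bar W$. This proves $V_1>\bar V_1$ on $[0,\bar d]$ and $V_2>\bar V_2$ on $[a,\infty)$.

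Let $x>\bar d$. Then $x\wedge d\in[\bar c,d]$, the function $U$ is unimodal, and $U(d)\ge U(c)>U(\bar c)$. Hence
\[
V_1(x)\ge U(\bar c)>\bar U(\bar c)=\bar V_1(x).
\]
Let $x<a$. Then $x\vee\bar a\in[\bar a,b]$, the function $\bar W$ first decreases and then increases, and $\bar W(\bar a)=\bar W(\bar b)<\bar W(b)$. Hence
\[
\bar V_2(x)\le\bar W(b)<W(b)=V_2(x).\qedhere
\]
\end{proof}

Scrapping limits what the firm can lose from high output. It therefore expands earlier and further. A cut by the government is then undone sooner, and the government tolerates more pollution. The next result shows that this effect remains of order one when intervention costs are negligible.

\begin{theorem}\label{thm:limit}
Fix all parameters, with $K_0\in(0,\infty]$, and multiply the five costs $K_0,K_1,K_2,\kappa_1,\kappa_2$ by $\varepsilon>0$. Put $k^*:=\frac12+\frac{\sqrt6}{18}$, and define $j>1$, $\nu\in(\frac23,1]$ and $x^*$ by
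\begin{equation}\label{jnu}
\frac{(j-1)^2(j+2)}4=\min\Big\{\frac{K_0}{K_1},k^*\Big\},\qquad
\nu=\frac{3j^2+1}{6j},\qquad
x^*=\Big(\frac{pK_2}{qK_1\nu^3}\Big)^{\frac1{q-p}}.
\end{equation}
For each $\varepsilon$ choose any root of \eqref{root} and the corresponding equilibrium. Then, as $\varepsilon\downarrow0$:
\begin{itemize}
\item[(i)] $a,b,c,d\to x^*$ and $(d-c)/(b-a)\to\nu$;
\item[(ii)] for every $x\ge0$, $V_1(x)\to\pi(x^*)/r_1$, $V_2(x)\to C(x^*)/r_2$, and
\[
\E_x\int_0^\infty e^{-r_2t}|C(X_t)-C(x^*)|\,dt\to0;
\]
\item[(iii)] the critical cost $K^*_\varepsilon$ of the scaled game satisfies $K^*_\varepsilon/(\varepsilon K_1)\to k^*$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to show that every sequence $\varepsilon\downarrow0$ has a subsequence with these limits. Let $\Delta:=d-a$. We have $\int_a^d(U')^+\le\varepsilon(K_1+\kappa_1\Delta)$ and $U(d)\ge U(c)\ge U(a)$. Likewise, $\int_a^d(W')^+\le\varepsilon(K_2+\kappa_2\Delta)$ and $W(d)\ge W(a)$. Hence
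\begin{equation}\label{var}
\int_a^d|U'|\,dx\le2\varepsilon(K_1+\kappa_1\Delta),\qquad
\int_a^d|W'|\,dx\le2\varepsilon(K_2+\kappa_2\Delta).
\end{equation}

\emph{Step 1: $\Delta/d\to0$.} Suppose that $a\le\vartheta d$ along a subsequence, with $\vartheta\in(0,1)$. In $C[\vartheta,1]$, the function $x^p$ is at positive distance from the span of $1,x^{-m_1},x^{n_1}$. The same is true of $x^q$ and the span of $1,x^{-m_2},x^{n_2}$. Rescaling $[\vartheta d,d]$ and using \eqref{var}, we find $\delta>0$ with
\[
\delta d^p\le\varepsilon(K_1+\kappa_1d),\qquad \delta d^q\le\varepsilon(K_2+\kappa_2d).
\]
The second inequality forces $d\to0$, and then the first gives $d^p=O(\varepsilon)$. But \eqref{th2} gives $d^q\ge\theta_2(d)-\theta_2(c)\ge r_2\varepsilon K_2$. This is impossible since $q>p$. In particular, $a>0$ for small $\varepsilon$.

\medskip
\emph{Step 2: rescaling.} Put $N_1:=\pi'(d)\Delta^3/(\sigma d)^2$ and $N_2:=C'(d)\Delta^3/(\sigma d)^2$. For $\xi\in[0,1]$ let
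\[
u_1(\xi):=\frac{\Delta}{N_1}U'(a+\Delta\xi),\qquad u_2(\xi):=\frac{\Delta}{N_2}W'(a+\Delta\xi).
\]
On $(a,d)$ we have $\frac12\sigma^2x^2U'''+(\sigma^2+\mu)xU''+(\mu-r_1)U'+\pi'=0$, and similarly for $W$. By Step 1 this gives, uniformly on $[0,1]$,
\[
|u_i''+2|\le o(1)\,(1+|u_i|+|u_i'|).
\]
Each $u_i$ has a zero in $[0,1]$, since $U'(\ell)=0$ and $W(a)=W(b)$. So has each $u_i'$, since $U'(a)=U'(b)$ and $W'(c)=W'(d)$. Thus $\|u_i\|_\infty\le\|u_i'\|_\infty\le\|u_i''\|_\infty$, and all three norms are bounded. Along a subsequence, each $u_i$ converges in $C^2$ to a quadratic polynomial with leading coefficient $-1$. We may also assume that $\xi_b:=(b-a)/\Delta$ and $\xi_c:=(c-a)/\Delta$ converge.

\medskip
\emph{Step 3: the location stays bounded.} By construction,
\begin{equation}\label{ids}
\begin{aligned}
\frac{\varepsilon\kappa_1\Delta}{N_1}&=u_1(0)=u_1(\xi_b),&\qquad
\frac{\varepsilon K_1}{N_1}&=\int_0^{\xi_b}\big(u_1-u_1(0)\big)\,d\xi,\\
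\frac{\varepsilon\kappa_2\Delta}{N_2}&=u_2(\xi_c)=u_2(1),&
\frac{\varepsilon K_2}{N_2}&=\int_{\xi_c}^1\big(u_2-u_2(1)\big)\,d\xi.
\end{aligned}
\end{equation}
So $\varepsilon(K_i+\kappa_i\Delta)/N_i$ has a finite limit. The limit is positive, because \eqref{var} bounds this quantity below by $\frac12\int_0^1|u_i|$. The ratio $(K_2+\kappa_2\Delta)/(K_1+\kappa_1\Delta)$ lies between $K_2/K_1$ and $\kappa_2/\kappa_1$. Hence $N_2/N_1=(q/p)d^{q-p}$ is bounded away from $0$ and $\infty$, and $\Delta\to0$ by Step 1.

It follows that $u_1(0),u_2(1)\to0$, and that $\varepsilon K_i/N_i$ has a positive limit. Keeping the same symbols for the limits, we conclude from \eqref{ids} that $\xi_b>0$, $\xi_c<1$ and
\[
u_1(\xi)=\xi(\xi_b-\xi),\qquad u_2(\xi)=(\xi-\xi_c)(1-\xi).
\]
The two areas in \eqref{ids} tend to $\xi_b^3/6$ and $(1-\xi_c)^3/6$. Therefore
\begin{equation}\label{loc}
\frac qp\,d^{q-p}\to\frac{K_2}{K_1\nu^3},\qquad\text{where }\nu:=\frac{1-\xi_c}{\xi_b}=\lim\frac{d-c}{b-a}.
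\end{equation}

\emph{Step 4: the value of $\nu$.} Use the coordinate $y=2\xi/\xi_b-1$. The limiting positions of $a,b,c,d$ become $-1,1,j_-,j$, where $j\ge1$ and $j-j_-=2\nu$. The condition $W(a)=W(b)$ becomes
\[
0=\int_{-1}^1(y-j_-)(j-y)\,dy=-\tfrac23-2jj_-.
\]
So $j_-=-1/(3j)$ and $\nu=(3j^2+1)/(6j)$. Since $\int_{-1}^1(1-y^2)\,dy=\frac43$, we also get
\begin{align*}
\frac{R}{\varepsilon K_1}&\to\frac34\int_{j_-}^j(1-y^2)\,dy=2\nu(1-\nu^2),\\
\frac{H}{\varepsilon K_1}&\to\frac34\int_1^j(y^2-1)\,dy=\frac{(j-1)^2(j+2)}4=:F(j).
\end{align*}
Equation \eqref{root} therefore gives $\min\{2\nu(1-\nu^2),\,K_0/K_1-F(j)\}=0$. Both $\nu$ and $F$ are strictly increasing in $j\ge1$. We have $\nu=1$ exactly at $j=1+\sqrt{2/3}$, where $F=k^*$. Thus $F(j)=\min\{K_0/K_1,k^*\}$, and (i) follows from \eqref{loc}. Taking $K_0=\infty$ and a minimizer in \eqref{Kstar} as the root proves (iii).

\medskip
\emph{Step 5: the values.} By (i), \eqref{th1} and \eqref{th2}, we have $r_1U(a)\to\pi(x^*)$ and $r_2W(d)\to C(x^*)$. Together with \eqref{var} and the formulas of Theorem \ref{thm:ver}, this gives the limits of $V_1$ and $V_2$. Finally, $X_t\ge a$ for all $t>0$, so
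\[
\E_x\int_0^\infty e^{-r_2t}|C(X_t)-C(a)|\,dt\le V_2(x)-\frac{C(a)}{r_2}\to0.\qedhere
\]
\end{proof}

The original game has $\nu=1$. Relative to it, the option to scrap multiplies the limiting emissions by $\nu^{-3/(q-p)}$ and the government's limiting costs by $\nu^{-3q/(q-p)}$. As $K_0/K_1$ decreases from $k^*$ to $0$, the number $\nu$ decreases from $1$ to $\frac23$. The two factors then increase to their suprema
\[
\Big(\frac{27}8\Big)^{\frac1{q-p}}\qquad\text{and}\qquad\Big(\frac{27}8\Big)^{\frac q{q-p}}.
\]
For $p=\frac12$ and $q=2$ these equal $\frac94$ and $\frac{81}{16}$. Both are unbounded as $q-p\downarrow0$, so no bound on the government's relative loss holds uniformly over the benchmark.

We close with an illustration, which is numerical and is not used in any proof. Take the parameters of Ferrari and Koch (2019): $\mu=0.02$, $\sigma=0.2$, $r_1=r_2=0.1$, $K_1=0.5$, $\kappa_1=0.8$, $K_2=0.6$, $\kappa_2=0.3$, $p=\frac12$ and $q=2$. The first row of Table \ref{tab} is their equilibrium. It survives only if $K_0$ is at least about $0.41$, which is more than four fifths of $K_1$. The second row is a randomized equilibrium for $K_0\approx0.25$. At $x=0.3$ it raises the government's costs by about one fifth.

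\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
$s$&$a$&$b$&$c$&$d$&$\ell$&$R$&$H$&$V_2(0.3)$\\ \hline
10.49&0.16&0.38&0.24&0.57&0.41&0&0.41&1.35\\
8&0.19&0.44&0.28&0.62&0.48&0.19&0.25&1.63\\ \hline
\end{tabular}
\caption{Rounded values of two equilibria.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:concl}

In the benchmark pollution game, pure Markov equilibria in the sense of Definition \ref{def:pure} depend on the firm being unable to shrink cheaply. They exist exactly when the fixed cost of scrapping is at least $K^*$. Below this level there is a Markov equilibrium with random regulation, in which the government is worse off than in any four-threshold equilibrium of the original game. For proportionally small costs, the critical level and the increase in emissions have closed forms.

We have not classified all randomized equilibria, and Theorems \ref{thm:comp} and \ref{thm:limit} concern those given by \eqref{root}. It would be interesting to know whether another equilibrium can spare the government this loss. Other natural extensions are a proportional cost or a resale value for scrapped capacity, and general diffusions. Step 2 of the proof of Theorem \ref{thm:main} uses only the monotonicity of profits and local properties of the diffusion, which suggests that nonexistence is not special to the benchmark.

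\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item \textsc{A\"id, R., Basei, M., Callegaro, G., Campi, L., Vargiolu, T.} (2020). Nonzero-sum Stochastic Differential Games with Impulse Controls: a Verification Theorem with Applications. \textsl{Math.\ Oper.\ Res.} \textbf{45(1)} 205--232.

\item \textsc{Basei, M., Cao, H., Guo, X.} (2022). Nonzero-sum Stochastic Games and Mean-field Games with Impulse Controls. \textsl{Math.\ Oper.\ Res.} \textbf{47(1)} 341--366.

\item \textsc{D\'ecamps, J.-P., Gensbittel, F., Mariotti, T.} (2022). Mixed-Strategy Equilibria in the War of Attrition under Uncertainty. \textbf{ArXiv}: 2210.08848.

\item \textsc{D\'ecamps, J.-P., Gensbittel, F., Mariotti, T.} (2024). Mixed Markov-Perfect Equilibria in the Continuous-Time War of Attrition. \textbf{ArXiv}: 2407.04878.

\item \textsc{Ferrari, G., Koch, T.} (2019). On a Strategic Model of Pollution Control. \textsl{Ann.\ Oper.\ Res.} \textbf{275} 297--319. \textbf{ArXiv}: 1707.03315.

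\item \textsc{Fleckinger, P., Glachant, M.} (2011). Negotiating a Voluntary Agreement When Firms Self-Regulate. \textsl{J.\ Environ.\ Econ.\ Manag.} \textbf{62(1)} 41--52.

\item \textsc{Harrison, J.M., Sellke, T.M., Taylor, A.J.} (1983). Impulse Control of Brownian Motion. \textsl{Math.\ Oper.\ Res.} \textbf{8(3)} 454--466.

\item \textsc{Jameson, G.J.O.} (2006). Counting Zeros of Generalised Polynomials: Descartes' Rule of Signs and Laguerre's Extensions. \textsl{Math.\ Gazette} \textbf{90} 223--234.

\item \textsc{Lutz, S., Lyon, T.P., Maxwell, J.W.} (2000). Quality Leadership When Regulatory Standards Are Forthcoming. \textsl{J.\ Ind.\ Econ.} \textbf{48(3)} 331--348.

\item \textsc{Maxwell, J.W., Lyon, T.P., Hackett, S.C.} (2000). Self-Regulation and Social Welfare: The Political Economy of Corporate Environmentalism. \textsl{J.\ Law Econ.} \textbf{43(2)} 583--617.

\item \textsc{Zabaljauregui, D.} (2019). A Fixed-point Policy-iteration-type Algorithm for Symmetric Nonzero-sum Stochastic Impulse Control Games. \textbf{ArXiv}: 1909.03574.
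\end{list}

\end{document}
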